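# Simple edge-skeleton computation from an optimization oracle and edge directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Emiris, Fisikopoulos and Gärtner showed how to compute the edge skeleton of a polytope from an optimization oracle and a superset $E$ of its edge directions, in oracle total polynomial time for rational data. Their proof converts the optimization oracle into a separation oracle. We give a short proof that needs no such conversion. For a polytope in $\mathbb{R}^n$ with $m$ vertices, the algorithm makes at most $m(|E|+2)$ oracle calls and solves $O(m|E|)$ explicit linear programs, each with $n$ variables and at most $m$ inequalities. The resulting time bound implies the original one and does not depend on the radii of enclosing or inscribed balls.

## 1 Introduction

A polytope $P\subset\mathbb{R}^n$ may be described by its vertices, by inequalities, or only by an *optimization oracle*, which returns a point of $P$ maximizing a given linear function. The *edge skeleton* of $P$ is the graph formed by its vertices and edges. We consider the problem of computing it from the oracle and a finite set $E$ that contains the directions of all edges.

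Onn and Rothblum [9] find the vertices from this input with $O(|E|^{n-1})$ oracle calls. Emiris, Fisikopoulos and Gärtner [4] removed the exponential dependence on $n$. Write $m$ for the number of vertices, $T$ for the time of an oracle call, and $\mathrm{LP}^*(n,m)$ for the time to solve an explicit linear program with $n$ variables and at most $m$ inequalities. Let $L^*\ge 1$ be the parameter of [4] measuring the ratio of the radii of an enclosing and an inscribed ball of the polar polytope.

**Proposition 1** [4, Thm 5] *Given an optimization oracle for $P$ and a set $E$ of $O(m^2)$ vectors containing $u-v$ for all adjacent vertices $u,v$, the edge skeleton can be computed in time*
$$O\big(m^3(nL^*T+n^{3.38}L^*+\mathrm{LP}^*(n,m))\big).$$

The only earlier proofs we know, in [4] and its journal version [5], have three stages. They build a separation oracle for $P$, using a cutting-plane or ellipsoid method. With it, they find candidate neighbors of a vertex $v$ along the directions in $E$. They then slice the cone spanned by the candidates and compute its extremal rays.

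We replace these stages by one test. Given a known vertex $v$ and $e\in E$, find a linear function that increases along $e$ and is maximized at $v$ *among the vertices known so far*, and pass it to the oracle. If $v$ has an undiscovered neighbor in direction $e$, then such a function exists and reveals a new vertex. The new vertex need not be that neighbor, since any new vertex pays for the test. This gives time
$$O\big(m|E|\,(T+\mathrm{LP}^*(n,m))\big),$$
which implies Prop. 1 (Sect. 3). Besides the basic properties of faces, the proof uses only that a non-optimal vertex has a better neighbor. The volume algorithms of [4] are a separate subject and are not treated here.

The ingredients have precedents. The loop over pairs $(v,e)$ is from [4]. Solving a linear program over the extreme points found so far, and charging it either to a new extreme point or to a settled candidate, is Clarkson's technique for explicit point sets [1]. In [4] it serves only to filter the candidates after the separation oracle has produced them. Growing a set of vertices by oracle calls is the inner approximation method [2, 6, 7], which makes a call for every facet and may therefore take superpolynomial time in $n$ and $m$. Our contribution is the observation that Clarkson's technique applies directly to the pairs $(v,e)$, so that neither facets nor a separation oracle are needed.

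**Applications.** A motivating example in [4, 5] is the Minkowski sum $P=P_1+\dots+P_r$. The face of $P$ maximizing a linear function is the sum of the corresponding faces of the $P_i$. Hence adding the answers of oracles for the $P_i$ gives an oracle for $P$, and every edge of $P$ is parallel to an edge of some $P_i$. The bound above specializes as follows.

**Proposition 2** *Let each $P_i\subset\mathbb{R}^n$ be a nonempty polytope, given by an optimization oracle of time at most $t$ and a nonempty superset $E_i$ of its edge directions. If $P=\sum_{i=1}^r P_i$ has $m$ vertices, its edge skeleton can be computed in time $O\big(m\,(\sum_i|E_i|)\,(rt+rn+\mathrm{LP}^*(n,m))\big)$.*

## 2 Polytope oracles and adjacency

Let $P\subset\mathbb{R}^n$ be a polytope of any dimension, with vertex set $X$ and $m=|X|$. The input has two parts.

- **Optimization oracle.** For $c\in\mathbb{R}^n$, $OPT_P(c)$ returns a maximizer of $c^\top x$ over $P$, or reports that $P=\emptyset$. The maximizer need not be a vertex.
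- **Superset of the edge directions.** This is a finite set $E$ of nonzero vectors that contains a positive multiple of $u-v$ for every ordered pair $(v,u)$ of adjacent vertices.

We assume that $P$ and $E$ are nonempty, since otherwise one oracle call solves the problem. Arithmetic operations and comparisons have unit cost; bit lengths are treated in Sect. 3. We take $\mathrm{LP}^*(n,m)\ge nm$, the time to read the program.

We use one textbook fact.

**Proposition 3** [10, Lem. 3.6] *For every vertex $v$, we have $P\subseteq v+\mathrm{cone}\{u-v: u \text{ adjacent to } v\}$. In particular, if $v$ does not maximize $c^\top x$ over $P$, then $c^\top u>c^\top v$ for some neighbor $u$ of $v$.*

It follows that the edge skeleton is connected: to reach a vertex $w$, choose $c$ maximized only at $w$ and keep moving to a better neighbor.

The first lemma is the standard lexicographic perturbation. It can be skipped if the oracle always returns vertices.

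**Lemma 4** *Given $c\in\mathbb{R}^n$, a vertex $VTX_P(c)$ maximizing $c^\top x$ over $P$ can be found with one oracle call and $O(n|E|)$ operations.*

**Proof.** Let $\alpha$ and $\beta$ be the smallest and largest nonzero absolute values among the numbers $c^\top e,e_1,\dots,e_n$, over all $e\in E$. Put $\varepsilon=\alpha/(2\beta)\le 1/2$ and $\tilde c=c+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$. For $e\in E$,
$$\tilde c^\top e=c^\top e+e_1\varepsilon+\dots+e_n\varepsilon^n .$$
Let the first nonzero term have degree $j$ in $\varepsilon$. Its absolute value is at least $\alpha\varepsilon^j$, while those of the later terms sum to less than $2\beta\varepsilon^{j+1}=\alpha\varepsilon^j$. Therefore $\tilde c^\top e\ne0$, and $c^\top e>0$ implies $\tilde c^\top e>0$.

By the first property, the face of $P$ maximizing $\tilde c$ contains no edge, so $OPT_P(\tilde c)$ is a vertex. By the second, this vertex has no neighbor that is better for $c$. It thus maximizes $c$, by Prop. 3. ∎

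All our linear programs have the same form. For $v\in W\subseteq X$ and a vector $e$, let $S(W,v,e)$ be the following system of at most $m$ inequalities in the unknown $c\in\mathbb{R}^n$:
$$c^\top e\ge 1,\qquad c^\top w\le c^\top v\quad\text{for all } w\in W\setminus\{v\}.$$
The next lemma is a form of the usual linear programming test for adjacency; cf. [3, Sect. 2].

**Lemma 5** *Let $u,v$ be distinct vertices and let $e$ be a positive multiple of $u-v$. Then $u$ and $v$ are adjacent if and only if $S(X\setminus\{u\},v,e)$ has a solution.*

**Proof.** If they are adjacent, choose $a$ with $a^\top u=a^\top v>a^\top w$ for all other vertices $w$. For small $\delta>0$, the vector $c=a+\delta e$ still satisfies $c^\top v>c^\top w$ for these $w$, and $c^\top e=\delta\|e\|^2>0$. A positive multiple of $c$ solves the system.

Conversely, if $c$ is a solution, then $u$ is the only vertex with a larger value than $v$. By Prop. 3 it is a neighbor of $v$. ∎

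## 3 Computing the edge skeleton

The algorithm keeps a list $V$ of vertices, which only grows.

1. Start with $V$ consisting of $VTX_P(0)$.
2. For each $v\in V$, including vertices appended along the way, and each $e\in E$, repeat the following test until it fails.

   *Test.* Solve $S(V,v,e)$. If a solution $c$ is found and $c^\top OPT_P(c)>c^\top v$, the test succeeds, and $VTX_P(c)$ is appended to $V$. Otherwise the test fails.
3. For each $v\in V$ and $e\in E$, scan $V$ for a vertex $u=v+\lambda e$ with $\lambda>0$. If there is one and $S(V\setminus\{u\},v,e)$ has a solution, mark $u$ as a neighbor of $v$.

**Lemma 6** *Step 2 stops after fewer than $m(|E|+1)$ tests, and then $V=X$.*

**Proof.** A successful test appends a vertex $x$ with $c^\top x>c^\top v\ge c^\top w$ for all $w$ already in $V$, so $x$ is new. Hence at most $m-1$ tests succeed. Each pair $(v,e)$ has only one failed test, so at most $m|E|$ tests fail.

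Suppose that $V\ne X$ at the end. By connectivity, there are adjacent vertices $v\in V$ and $u\notin V$. Choose a positive multiple $e\in E$ of $u-v$, and consider the failed test of $(v,e)$. The list was then a subset of $X\setminus\{u\}$, so the system had a solution by Lemma 5. Whichever solution $c$ was found, $c^\top e\ge1$ gives
$$c^\top OPT_P(c)\ \ge\ c^\top u\ >\ c^\top v .$$
So the test succeeded, a contradiction. ∎

In Step 3, the ray $\{v+\lambda e:\lambda>0\}$ contains at most one vertex, because no vertex lies between two others. Every neighbor of $v$ lies on such a ray. Since $V=X$, Lemma 5 shows that exactly the neighbors of $v$ are marked.

For the *running time*, each test uses one linear program and at most one oracle call. Lemma 4 is invoked $m$ times, and Step 3 solves at most $m|E|$ linear programs. Writing down a program or scanning $V$ takes $O(nm)$ operations. All work outside the oracle and the linear programs therefore takes $O(nm^2|E|)$ operations, which is $O(m|E|\,\mathrm{LP}^*(n,m))$.

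For the *bit complexity*, suppose that the vertices and the vectors in $E$ are rational, each of encoding length at most $b$. The number $b$ is bounded by the size of the input and output, and the algorithm need not know it. As usual, oracle answers are assumed to have length polynomial in $b$ and the length of the query. Every inequality we write has as its coefficient vector an element of $E$ or a difference of two vertices. An explicit rational system of inequalities can be solved, or found infeasible, in time polynomial in its encoding length [8]. So each $c$ is found in time polynomial in $n,m,b$, and both $c$ and the vector $\tilde c$ of Lemma 4 have polynomial length. Lengths do not accumulate, because only vertices of $P$ are carried from one test to the next. We have proved the following.

**Theorem 7** *Let $P\subset\mathbb{R}^n$ be a polytope with $m\ge1$ vertices, given by an optimization oracle of time $T$ and a nonempty superset $E$ of its edge directions. The algorithm computes the edge skeleton of $P$ with at most $m(|E|+2)$ oracle calls, at most $m(2|E|+1)$ linear programs with $n$ variables and at most $m$ inequalities, and $O(nm^2|E|)$ further operations. Its running time is*
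$$O\big(m|E|\,(T+\mathrm{LP}^*(n,m))\big).$$
*If $P$ and $E$ are rational, the number of bit operations outside the oracle is polynomial in the size of the input and output.*

For $|E|=O(m^2)$ the time is $O(m^3(T+\mathrm{LP}^*(n,m)))$. This proves Prop. 1, with $T$ in place of $nL^*T+n^{3.38}L^*$.

It is asked in [5] whether the problem has a strongly total polynomial-time algorithm on the real RAM. Theorem 7 gives one provided that explicit linear programs can be solved in strongly polynomial time in that model. Strongly polynomial linear programming is reported in the recent preprint [11]; we have not verified that result or its model of computation, and nothing above depends on it. Like the algorithm of [4], and unlike the reverse-search variant in [5], our algorithm stores all vertices.
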